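# Online Regret Controls Maximum Likelihood on Adaptively Collected Data: Hellinger Bounds, a Converse, and Leading Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit problems, reinforcement learning and sequential experiments, each covariate may depend on all earlier outcomes. General guarantees for maximum likelihood on such data rely on bracketing or covering numbers. A log-loss regret bound is known to make likelihood-ratio confidence sets valid, but showing that they are small has required further structure. We prove that the regret bound alone suffices. If some online forecaster has regret at most $R_t$ against a correctly specified model, then under every adaptive design the cumulative squared Hellinger error of the maximum likelihood estimator is at most $\frac{20}{3}R_t+\frac{10}{3}\log(1/\delta)$, at all times $t$, with probability $1-\delta$. No convexity, smoothness, bounded likelihood ratio or entropy condition is used. The underlying inequality allows misspecification and design-dependent penalties, and it has a version in which worst-case regret is replaced by a quantity computable from the sample. On countable alphabets we prove a converse: codelength validity and risk validity of a penalty are equivalent up to any factor larger than one. We also convert any forecaster into one whose regret bound contains a negative Hellinger term on every individual sequence.

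**Index Terms.** Minimum description length, normalized maximum likelihood, sequential probability assignment, adaptive data collection, Hellinger distance, confidence sequences.

## I. Introduction

The main statistical justification of the Minimum Description Length principle is that good compression implies good estimation. The theorem of Barron and Cover [1], refined in [2], [3], makes this precise for two-part codes on countable models: the risk of the penalized maximum likelihood estimator (MLE) is bounded by the redundancy of the code. The best codes, however, do not have two parts. Shtarkov's Normalized Maximum Likelihood (NML) code [4], Bayes mixtures and online learning algorithms all compress the data without describing a parameter.

Extensions to uncountable models therefore impose two separate conditions on a penalty, called *codelength validity* and *risk validity*. Each is checked by constructing a suitable discretization [5]–[7]. Chatterjee and Barron [6] point out that the first condition does not itself supply a generalization guarantee. For independent data, Grünwald and Mehta [8] bound the risk by a Shtarkov integral, but it is the integral of a modified model that depends on the true distribution. Takeuchi and Barron [9] deduce consistency of the MLE from a finite Shtarkov integral under further regularity assumptions.

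The gap is wider when data are collected adaptively. General bounds on the MLE then use finite classes [10] or bracketing numbers [11], [12]. Online regret is an attractive replacement, since it can be small when those numbers are infinite and can adapt to the realized design. It is well understood that regret bounds yield *valid* confidence sets [13]–[17]. The *size* of the resulting likelihood-ratio sets has been analyzed through the structure of linear and generalized linear models. Rakhlin and Sridharan [18] relate regret inequalities to martingale tail bounds in Banach spaces and for classes of bounded functions, whereas log-likelihood ratios can be unbounded in both directions. To our knowledge, the following question has remained open.

> Does small online log-loss regret, with no other condition on the model, force the MLE to be accurate on adaptively collected data?

The difficulty is that the likelihood evaluates a density only at the observed outcome, while the Hellinger distance depends on all outcomes. A fitted model may match the truth on the sample and be wrong everywhere else. Indeed, the answer is negative if regret is measured on fixed designs, or by the NML code of the actual experiment (Proposition 3).

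We show that the answer is positive for forecasters that receive the covariates one at a time. Our contributions are:

1. We prove a time-uniform inequality that bounds the log-likelihood ratio *plus* the cumulative Hellinger distance by a multiple of the regret, for all parameters at once (Theorem 1). A variant needs only the average regret on a partly resampled copy of the data (Theorem 2).
2. On countable alphabets we prove the converse, so that regret characterizes this inequality (Theorem 3). The Hellinger coefficient is optimal within a factor of five.
3. We give a deterministic counterpart. On a countable outcome space, every forecaster can be converted into a *leading* forecaster, which any well-performing model must imitate (Theorem 4).
4. We derive bounds for penalized estimators, likelihood-ratio confidence sets, and kernel models whose likelihoods need not be log-concave (Section V).

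**Notation and Conventions:** Contexts lie in a measurable space $\mathcal X$ and outcomes in a $\sigma$-finite measure space $(\mathcal Y,\nu)$. A countable $\mathcal Y$ carries counting measure. A density is a finite nonnegative measurable function of integral one, and we do not identify densities that agree almost everywhere. Conditional densities are jointly measurable. We write $x^t=(x_1,\dots,x_t)$, use natural logarithms, and set
$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\nu .$$
"With probability at least $1-\delta$" means on a measurable event of at least that probability, where $\delta\in(0,1)$. Expectations of suprema are outer expectations.

## II. A Hybrid-Sequence Framework for Adaptive Likelihood Inference

The proof runs the forecaster on a random sequence that mixes observed outcomes with outcomes drawn from its own forecasts. We first define the setting, then prove a deterministic inequality for this construction, and finally show that it produces a supermartingale.

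### A. Adaptive Data, Forecasters, and Regret

**Definition 1 (Adaptive Process).** An adaptive process consists of a filtration $(\mathcal F_t)_{t\ge0}$, contexts $X_t$ that are $\mathcal F_{t-1}$-measurable, and outcomes $Y_t$ that are $\mathcal F_t$-measurable and have a conditional density $p_t$ given $\mathcal F_{t-1}$.

A *model* is any family $\{p_\theta(\cdot\mid x):\theta\in\Theta\}$ of conditional densities. It is *well specified* if $p_t=p_{\theta^*}(\cdot\mid X_t)$ for some $\theta^*\in\Theta$ and all $t$. We assume this only where stated.

For a list of densities $q=(q_1,\dots,q_t)$, define the likelihood ratio and the cumulative Hellinger error by
$$L_t(q)=\prod_{s=1}^t\frac{q_s(Y_s)}{p_s(Y_s)},\qquad D_t(q)=\sum_{s=1}^tH^2(p_s,q_s).$$
The denominators are positive almost surely. We write $\theta$ in place of $q$ when $q_s=p_\theta(\cdot\mid X_s)$.

**Definition 2 (Forecaster and Regret).** A forecaster is a sequence of conditional densities $r_s(\cdot\mid x^s,w^{s-1})$ on $\mathcal Y$. Its regret against $q$ on the contexts $x^t$ is
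$$\operatorname{Reg}_t(q,x^t)=\sup_{w^t}\ \log\frac{\prod_{s\le t}q_s(w_s)}{\prod_{s\le t}r_s(w_s\mid x^s,w^{s-1})}\in[0,\infty],$$
where $w^t\in\mathcal Y^t$ ranges over the sequences with positive numerator.

**Definition 3 (Codelength Validity).** A penalty $\Lambda_t(\theta,x^t)\in[0,\infty]$ is codelength valid if a single forecaster satisfies $\operatorname{Reg}_t(\theta,x^t)\le\Lambda_t(\theta,x^t)$ for all $t$, $\theta$ and $x^t$.

Thus the penalized negative log-likelihood must dominate the length of an actual code, as in [5], [6], and that code may not look at future contexts. A penalty for one horizon $n$ is included by setting $\Lambda_t=\infty$ for $t\neq n$. The infimum of the valid constant penalties at horizon $n$ is the minimax regret $\mathcal R_n$. We abbreviate $\Lambda_t(\theta,X^t)$ to $\Lambda_t(\theta)$.

### B. The Hybrid Mixture and a Pathwise Inequality

We use three elementary facts.

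**Lemma 1.** For all densities $p,q,r$:

(a) $e^{H^2(p,r)/2}\int\sqrt{pr}\,d\nu\le1$.

(b) If $r>0$ on $\{q>0\}$, then $\log\int_{\{q>0\}}q^2/r\,d\nu\ge \operatorname{KL}(q\|r)\ge H^2(q,r)$.

(c) $\frac12H^2(p,r)+\frac34H^2(q,r)\ge\frac3{10}H^2(p,q)$.

*Proof.* With $a=\int\sqrt{pr}\,d\nu=1-H^2(p,r)/2$, part (a) reads $ae^{1-a}\le1$. In (b), Jensen's inequality gives the first bound, and also $\operatorname{KL}(q\|r)\ge-2\log\int\sqrt{qr}\,d\nu\ge H^2(q,r)$. For (c), the triangle and Cauchy–Schwarz inequalities give
$$H^2(p,q)\le\left(2+\tfrac43\right)\left(\tfrac12H^2(p,r)+\tfrac34H^2(q,r)\right).\qquad\blacksquare$$

For the rest of this subsection, the contexts $x_s$, outcomes $y_s$ and densities $p_s$ are arbitrary and fixed, and $L_t,D_t$ are evaluated on them. Given a forecaster, write $r_s^w=r_s(\cdot\mid x^s,w^{s-1})$.

**Definition 4 (Hybrid Mixture).** Let $P_t$ be the probability measure on $\mathcal Y^t$ given by
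$$P_t(dw^t)=\prod_{s=1}^t\Big[\tfrac14\,\delta_{y_s}(dw_s)+\tfrac34\,r_s^w(w_s)\,\nu(dw_s)\Big].$$
Define the weights
$$e_s(w)=\sqrt{\frac{r_s^w(y_s)}{p_s(y_s)}}\ \exp\Big(\tfrac12H^2(p_s,r_s^w)\Big),$$
with $e_s=0$ if $p_s(y_s)=0$. The hybrid mixture is the measure $\mu_t=e_1\cdots e_t\,P_t$. Its total mass is denoted by $M_t$, with $M_0=1$.

Under $P_t$, the forecaster always receives the actual contexts. It receives the actual outcome with probability $1/4$, and otherwise a draw from its own forecast. Since $e_t$ depends on $w$ only through $w^{t-1}$,
$$M_t=\int e_t\,d\mu_{t-1}.\tag{1}$$

**Proposition 1 (Pathwise Inequality).** Suppose $p_s(y_s)>0$ for all $s\le t$. Every list $q$ with finite regret satisfies
$$L_t(q)\,\exp\Big(\tfrac35D_t(q)\Big)\le M_t^2\,\exp\big(4\operatorname{Reg}_t(q,x^t)\big).\tag{2}$$

*Proof.* We may assume $q_s(y_s)>0$ for all $s\le t$. We bound one second moment from above and from below.

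*1. The Ratio Along a Hybrid Sequence*

For $s\le t$, let $G_s$ be the set of $w^s$ such that $q_j(w_j)>0$ for all $j\le s$. Appending $y_{s+1},\dots,y_t$ extends any element of $G_s$ to an element of $G_t$. Finite regret therefore forces $r_j^w(w_j)>0$ for all $j\le s$ on $G_s$. In particular, $r_s^w>0$ on $\{q_s>0\}$ whenever $w^{s-1}\in G_{s-1}$.

Define $\rho_s(w^s)=\prod_{j\le s}q_j(w_j)/r_j^w(w_j)$ on $G_s$, and $\rho_s=0$ elsewhere. Put $I_s=\int\rho_s^2\,d\mu_s$, with $I_0=1$. By the definition of regret,
$$I_t\le M_t\exp\big(2\operatorname{Reg}_t(q,x^t)\big).\tag{3}$$

*2. Growth in One Step*

Fix $w^{s-1}\in G_{s-1}$ and write $r=r_s^w$. Integrating over $w_s$ multiplies $\rho_{s-1}^2$ by
$$e_s(w)\left[\frac14\Big(\frac{q_s(y_s)}{r(y_s)}\Big)^2+\frac34\int_{\{q_s>0\}}\frac{q_s^2}{r}\,d\nu\right].$$
By the weighted arithmetic–geometric mean inequality and Lemma 1(b), this factor is at least
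$$e_s(w)\sqrt{\frac{q_s(y_s)}{r(y_s)}}\;e^{\frac34H^2(q_s,r)}=\sqrt{\frac{q_s(y_s)}{p_s(y_s)}}\;e^{\frac12H^2(p_s,r)+\frac34H^2(q_s,r)}.$$
Lemma 1(c) removes the dependence on $r$, and hence on $w^{s-1}$. Therefore
$$I_s\ge\sqrt{\frac{q_s(y_s)}{p_s(y_s)}}\;e^{\frac3{10}H^2(p_s,q_s)}\,I_{s-1}.$$

*3. Comparison of the Two Bounds*

Iteration gives $I_t\ge L_t(q)^{1/2}\exp(\frac3{10}D_t(q))$. Combining this with (3) and squaring proves (2). $\blacksquare$

**Remark 1 (Role of the Simulated Outcomes).** The observed outcomes account for the likelihood of $q$. The simulated outcomes expose any disagreement between $q$ and the forecaster away from the sample, and the regret bound limits the two contributions together. The square-root weights are standard [1], [2], [19]. The simulated outcomes resemble the ghost samples of decoupling arguments [20]. Here they come from the forecaster, so $M_t$ does not depend on $q$ and no union bound is needed.

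### C. From Regret to a Uniform Hellinger Inequality

**Theorem 1 (Regret Controls the Likelihood Process).** Let $\Lambda$ be codelength valid and let $\alpha\in[1,4]$. For every adaptive process there is a nonnegative supermartingale $(Z_t)$ with $Z_0=1$ such that, almost surely, for all $t$ and $\theta$,
$$\log L_t(\theta)+\frac{\alpha-1}{5}D_t(\theta)-\alpha\Lambda_t(\theta)\le\frac{\alpha+2}{3}\log Z_t.\tag{4}$$
Consequently, with probability at least $1-\delta$, the left side is at most $\frac{\alpha+2}{3}\log(1/\delta)$ for all $t$ and $\theta$ simultaneously.

*Proof.* Fix a forecaster as in Definition 3.

*1. Two Supermartingales*

Form $M_t$ from the random sequence $(X_s,Y_s,p_s)$. The kernel $\mu_{t-1}$ and the densities $p_t$ and $r_t^w$ are $\mathcal F_{t-1}$-measurable. By (1), Tonelli's theorem and Lemma 1(a),
$$\mathbb E[M_t\mid\mathcal F_{t-1}]=\int\left(e^{H^2(p_t,r_t^w)/2}\int\sqrt{p_tr_t^w}\,d\nu\right)\mu_{t-1}(dw)\le M_{t-1}.$$
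The ordinary likelihood ratio
$$N_t=\prod_{s\le t}\frac{r_s(Y_s\mid X^s,Y^{s-1})}{p_s(Y_s)}$$
is also a nonnegative supermartingale starting at one.

*2. Interpolation*

If $L_t(\theta)=0$ or $\Lambda_t(\theta)=\infty$, the left side of (4) is $-\infty$. Otherwise Proposition 1 and Definition 3 give, respectively,
$$\log L_t(\theta)+\tfrac35D_t(\theta)-4\Lambda_t(\theta)\le2\log M_t,\qquad \log L_t(\theta)-\Lambda_t(\theta)\le\log N_t.$$
Average these inequalities with weights $\sigma=(\alpha-1)/3$ and $1-\sigma$. The left side becomes that of (4). By concavity of the logarithm, the right side is at most $(1+\sigma)\log Z_t$, where
$$Z_t=\frac{2\sigma M_t+(1-\sigma)N_t}{1+\sigma}.$$
This proves (4). The last assertion follows from Ville's inequality $\mathbb P(\sup_tZ_t\ge1/\delta)\le\delta$ [21]. $\blacksquare$

### D. Replacing Worst-Case Regret by an Observable Average

Worst-case regret may be dominated by outcomes that are implausible under both the data and the fitted model. Under a mild condition on the forecaster, it can be replaced by an average.

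**Assumption 1.** The forecaster is strictly positive, and $\sup_{w^{s-1}}r_s(y\mid x^s,w^{s-1})<\infty$ for each $s$, $x^s$ and $y$.

**Definition 5 (Hybrid Regret).** Fix the data and a list $q$ with $L_t(q)>0$. Draw $W_1,\dots,W_t$ independently, taking $W_s=Y_s$ with probability $1/4$ and $W_s\sim q_s$ otherwise. The hybrid regret is
$$\Gamma_t(q)=\mathbb E_W\sum_{s=1}^t\log\frac{q_s(W_s)}{r_s(W_s\mid X^s,W^{s-1})}.$$

This quantity depends only on the data, the candidate $q$ and the forecaster. It never exceeds $\operatorname{Reg}_t(q,X^t)$.

**Theorem 2 (Data-Dependent Form).** Fix a forecaster satisfying Assumption 1. Then $\Gamma_t(q)$ is well defined in $(-\infty,\infty]$. For every adaptive process, with probability at least $1-\delta$, all $t$ and all lists $q$ with $L_t(q)>0$ satisfy
$$\log L_t(q)+\tfrac35D_t(q)\le4\Gamma_t(q)+2\log(1/\delta).\tag{5}$$

*Proof.* Fix data with $p_s(Y_s)>0$ for all $s$. It suffices to prove (5) with $M_t$ in place of $1/\delta$, since Ville's inequality then applies.

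*1. Decomposition of the Hybrid Regret*

Let $B_s=1$ when the observed outcome is retained, and $B_s=0$ otherwise. Let $Q$ be the law of $(B^t,W^t)$ in Definition 5, and set
$$a_s=\mathbb E_Q\log\frac{q_s(Y_s)}{r_s^W(Y_s)},\qquad k_s=\mathbb E_Q\operatorname{KL}(q_s\|r_s^W).$$
The integrand of $a_s$ is bounded below by Assumption 1. For any density $r$, the negative part of $\log(q_s/r)$ has mean at most one under $q_s$. Hence $\Gamma_t(q)$ is well defined and
$$\Gamma_t(q)=\sum_{s\le t}\big(\tfrac14a_s+\tfrac34k_s\big).$$
We may assume it is finite. Every $a_s$ and $k_s$ is then finite.

*2. Change of Measure*

Let $P$ be the law of $(B^t,W^t)$ when the simulated outcomes come from the forecaster. Its $W^t$-marginal is $P_t$, and
$$\frac{dQ}{dP}=\prod_{s:B_s=0}\frac{q_s(W_s)}{r_s^W(W_s)},\qquad \operatorname{KL}(Q\|P)=\frac34\sum_sk_s.$$
We have $M_t\ge\mathbb E_Q[e_1\cdots e_t/(dQ/dP)]$, so Jensen's inequality gives
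$$\log M_t\ge\tfrac12\log L_t(q)+\sum_s\Big(-\tfrac12a_s+\tfrac12\mathbb E_QH^2(p_s,r_s^W)-\tfrac34k_s\Big).$$

*3. Cancellation*

Adding $2\Gamma_t(q)$ cancels the terms $a_s$. By Lemma 1(b) and (c),
$$\begin{aligned}\log M_t+2\Gamma_t(q)&\ge\tfrac12\log L_t(q)+\sum_s\Big(\tfrac12\mathbb E_QH^2(p_s,r_s^W)+\tfrac34k_s\Big)\\&\ge\tfrac12\log L_t(q)+\tfrac3{10}D_t(q).\end{aligned}$$
Multiplying by two completes the proof. $\blacksquare$

## III. Information-Theoretic Limits of the Regret Bound

We now show that the hypothesis of Theorem 1 is necessary and that its coefficient has the right order. Throughout this section the horizon $n$ is fixed.

### A. Equivalence of Codelength Validity and Risk Validity

The discretization conditions of [5], [6] are designed to produce a uniform inequality in expectation. We take its adaptive Hellinger form as the definition.

**Definition 6 (Risk Validity).** For $c\ge0$, a penalty $\Lambda_n$ is $c$-risk valid if every adaptive process satisfies
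$$\mathbb E\sup_\theta\big\{\log L_n(\theta)+cD_n(\theta)-\Lambda_n(\theta)\big\}\le0.$$

The converse uses the backward induction behind the contextual NML code of Liu, Attias and Roy [22]. We need the following form, proved in Appendix A.

**Lemma 2.** Let $\mathcal X$ and $\mathcal Y$ be countable, and let $V:\mathcal X^n\times\mathcal Y^n\to[0,1]$. At least one of the following holds.

(a) Some forecaster satisfies $\prod_{s\le n}r_s(y_s\mid x^s,y^{s-1})\ge V(x^n,y^n)$ everywhere.

(b) There are maps $\xi_s:\mathcal Y^{s-1}\to\mathcal X$ and a finite set $A\subseteq\mathcal Y^n$ such that $\sum_{y\in A}V(\xi(y),y)>1$, where $\xi(y)=(\xi_s(y^{s-1}))_{s\le n}$.

**Theorem 3 (Equivalence).**

(i) If $\Lambda_n$ is codelength valid, then $\alpha\Lambda_n$ is $c$-risk valid for every $\alpha\ge1$, with $c=\min\{\alpha-1,3\}/5$.

(ii) Let $\mathcal X$ and $\mathcal Y$ be countable. If $\Lambda_n$ is $c$-risk valid for some $c\ge0$, then it is codelength valid.

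(iii) On countable alphabets, every model and every $c\in[0,3/5]$ satisfy
$$\mathcal R_n\le\sup_{\text{processes}}\mathbb E\sup_\theta\big\{\log L_n(\theta)+cD_n(\theta)\big\}\le(1+5c)\,\mathcal R_n.$$

*Proof.*

*1. Sufficiency*

For $\alpha\le4$, take expectations in (4) and use $\mathbb E\log Z_n\le\log\mathbb EZ_n\le0$. Larger values of $\alpha$ follow because $\Lambda_n\ge0$.

*2. Necessity*

Apply Lemma 2 to
$$V(x^n,y^n)=\sup_\theta e^{-\Lambda_n(\theta,x^n)}\prod_{s\le n}p_\theta(y_s\mid x_s).$$
Alternative (a) is codelength validity. Suppose (b) holds, and let $S\in(1,\infty)$ be the sum appearing there. Draw $Y^n$ from $A$ with probabilities $V(\xi(y),y)/S$, and put $X_s=\xi_s(Y^{s-1})$. For this process, almost surely,
$$\sup_\theta\{\log L_n(\theta)-\Lambda_n(\theta)\}=\log S>0.$$
Since $D_n\ge0$, this contradicts risk validity.

*3. Constant Penalties*

Let $U$ be the middle term in (iii). Taking a process from the model shows that $U\ge0$. The constant penalty $U$ is $c$-risk valid, so (ii) gives $\mathcal R_n\le U$. For the upper bound, apply (i) with $\alpha=1+5c$ to valid constants decreasing to $\mathcal R_n$. $\blacksquare$

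### B. Sharpness and the Need for Sequential Codes

**Proposition 2 (Optimal Order of the Coefficient).** Fix $\alpha\ge1$. If Theorem 3(i) holds for all models with a coefficient $c$, then $c\le\min\{\alpha-1,1\}$.

*Proof.* Take $n=1$ and $\mathcal Y=\{1,\dots,k\}$. Let $u$ be uniform on $\mathcal Y$, and let $u_j$ be uniform on $\mathcal Y\setminus\{j\}$. Put
$$\lambda_k=\log\frac{k}{k-1},\qquad d_k=H^2(u,u_j)=2-2\sqrt{1-1/k},$$
so that $\lambda_k/d_k\to1$ as $k\to\infty$.

The model $\{u_1,\dots,u_k\}$ has the valid penalty $\lambda_k$, attained by forecasting $u$. If the true density is $u$, then for each outcome some $j$ has $\log L_1(j)=\lambda_k$. Risk validity requires $cd_k\le(\alpha-1)\lambda_k$.

The model $\{u\}$ has the valid penalty zero. If the true density is $u_1$, then $\log L_1=-\lambda_k$, so $cd_k\le\lambda_k$. Let $k\to\infty$ in both bounds. $\blacksquare$

Thus no positive coefficient is possible at $\alpha=1$, and Theorem 3(i) is within a factor of five of optimal for every $\alpha>1$. The next example shows that neither of two natural NML complexities can replace online regret.

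**Proposition 3 (Failure of Non-Sequential Shtarkov Sums).** For every $n\ge2$ there is a finite, well-specified model with three outcomes and contexts $X_s=Y^{s-1}$ such that:

(a) every fixed design $x^n$ satisfies $\sum_{y^n}\max_\theta\prod_sp_\theta(y_s\mid x_s)\le2n+2$;

(b) the actual experiment satisfies $\sum_{y^n}\max_\theta\prod_sp_\theta(y_s\mid y^{s-1})\le2n+2$;

(c) almost surely the MLE $\hat\theta$ is unique and $D_n(\hat\theta)\ge3n/4$.

*Proof.* Let $\mathcal Y=\{0,1,\dagger\}$, let the contexts be the words of length less than $n$, and let $\Theta=\{0,1\}^n\cup\{\theta^*\}$. Put $a=(1+1/n)/2$.

The density $p_{\theta^*}(\cdot\mid x)$ is uniform on $\{0,1\}$ when $x$ is binary. If $\theta$ is a binary word and $x$ is its prefix of length $s-1$, then $p_\theta(\cdot\mid x)$ gives mass $a$ to $\theta_s$ and $1-a$ to $\dagger$. In all remaining cases the outcome is $\dagger$ with probability one.

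(a) On a fixed design, the law of a binary $\theta$ is determined by the longest $x_i$ that is a prefix of $\theta$, if there is one, and by the symbol following it. Counting $\theta^*$, there are at most $2n+2$ distinct laws. Each contributes at most one to the sum.

(b) The binary sequences contribute $(2a)^n\le e$. The sequences made of $s-1$ binary symbols followed only by $\dagger$ contribute $(2a)^{s-1}(1-a)\le e/2$. All other sequences have probability zero. The total is at most $e(1+n/2)\le2n+2$.

(c) Under $\theta^*$ the observed word is binary. The parameter $\theta=Y^n$ has likelihood $a^n>2^{-n}$, and every other binary parameter has likelihood zero. Thus $\hat\theta=Y^n$. Each term of $D_n(\hat\theta)$ equals $2-\sqrt{1+1/n}\ge3/4$. $\blacksquare$

## IV. A Leading Forecaster for Individual Sequences

Vovk [23] calls a strategy *leading* when the excess loss of each competitor is governed by how closely it imitates that strategy. He constructs leading strategies for competitors in a reproducing kernel Hilbert space. We obtain a one-sided Hellinger version for every model that has a regret bound.

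In Proposition 1 the densities $p_s$ are arbitrary. We may therefore take them to be our own predictions, chosen so that $M_t$ never increases. Let $\mathcal Y$ be countable.

**Algorithm 1 (Leading Forecaster).** The input is a forecaster $r$. At round $s$:

1. Receive $x_s$. Form $\mu_{s-1}$ as in Definition 4, using the earlier predictions $\hat p_j$ in place of $p_j$.
2. If $\mu_{s-1}=0$, predict arbitrarily. Otherwise let $\phi$ minimize
$$F(\phi)=\int\exp\big(1-\langle\phi,\sqrt{r_s^w}\rangle\big)\,\mu_{s-1}(dw)$$
over the closed unit ball of $\ell^2(\mathcal Y)$, and predict $\hat p_s=\phi^2$.
3. Receive $y_s$.

**Theorem 4 (Regret with a Negative Hellinger Term).** Algorithm 1 outputs probability mass functions. For all $t$, $x^t$, $y^t$, and every list $q$ with finite regret and $\prod_sq_s(y_s)>0$,
$$\sum_{s=1}^t\log\frac{q_s(y_s)}{\hat p_s(y_s)}\le4\operatorname{Reg}_t(q,x^t)-\frac35\sum_{s=1}^tH^2(\hat p_s,q_s),$$
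where $\operatorname{Reg}_t$ is the regret of the input forecaster.

*Proof.* We first show by induction that the algorithm is well defined and that $M_s\le1$. This is immediate when $\mu_{s-1}=0$, so suppose $0<M_{s-1}\le1$.

*1. Existence and Form of the Minimizer*

The function $F$ is convex and continuous, so it attains its minimum on the weakly compact unit ball. Its gradient at a minimizer $\phi$ is $-g$, where
$$g=\int\sqrt{r_s^w}\;e^{1-a_w}\,\mu_{s-1}(dw),\qquad a_w=\langle\phi,\sqrt{r_s^w}\rangle.$$
The vector $g$ is nonnegative and nonzero. Optimality gives $\langle g,\psi-\phi\rangle\le0$ for every $\psi$ in the ball, and hence $\phi=g/\|g\|$. Therefore $\hat p_s=\phi^2$ is a probability mass function, and $1-a_w=H^2(\hat p_s,r_s^w)/2$.

*2. Monotonicity of the Mass*

If $\phi(y_s)=0$, then $M_s=0$. Otherwise (1) gives
$$M_s=\frac{g(y_s)}{\phi(y_s)}=\|g\|=\langle g,\phi\rangle=\int a_we^{1-a_w}\,\mu_{s-1}(dw)\le M_{s-1}.$$

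*3. Application of the Pathwise Inequality*

Fix $q$ as in the statement. Finite regret gives $r_s(y_s\mid x^s,y^{s-1})>0$ for all $s\le t$. If $\hat p_j(y_j)>0$ for all $j<s$, then $\mu_{s-1}$ has an atom at $y^{s-1}$, which makes $g(y_s)>0$. By induction, $\hat p_s(y_s)>0$ for every $s\le t$. Proposition 1 now applies with $p_s=\hat p_s$ and $M_t\le1$. $\blacksquare$

**Remark 2.** The negative term compares entire predictive distributions, although only one outcome is revealed in each round. If the input regret is at most $R$, any model whose log loss exceeds that of $\hat p$ by at most $B$ is within cumulative squared Hellinger distance $\frac53(4R+B)$ of $\hat p$. We make no claim that Algorithm 1 is efficient.

## V. Statistical Consequences and Discussion

Write $\ell_t(\theta)=\sum_{s\le t}\log p_\theta(Y_s\mid X_s)$. The estimators below use only $\ell_t$ and the penalty. The forecaster need only exist, and it is never run to compute them.

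### A. Maximum Likelihood and Likelihood-Ratio Confidence Sets

**Corollary 1 (Penalized and Unpenalized MLE).** Let $\Lambda$ be codelength valid, let $\alpha\in(1,4]$, and let $\hat\theta_t$ maximize $\ell_t-\alpha\Lambda_t$. With probability at least $1-\delta$, for all $t$,
$$\frac{\alpha-1}5D_t(\hat\theta_t)\le\inf_\theta\{\alpha\Lambda_t(\theta)-\log L_t(\theta)\}+2\log\frac1\delta .$$
If the quantities involved are measurable, then also
$$\frac{\alpha-1}5\,\mathbb ED_t(\hat\theta_t)\le\inf_\theta\mathbb E\Big[\sum_{s\le t}\operatorname{KL}\big(p_s\,\|\,p_\theta(\cdot\mid X_s)\big)+\alpha\Lambda_t(\theta)\Big].$$
If the model is well specified and $\Lambda_t(\theta)=R_t$ does not depend on $\theta$, then with probability at least $1-\delta$ every MLE satisfies, for all $t$,
$$D_t(\hat\theta_t)\le\tfrac{20}3R_t+\tfrac{10}3\log(1/\delta).\tag{6}$$

*Proof.* The estimator also maximizes $\log L_t-\alpha\Lambda_t$, so the first bound is Theorem 1 at $\theta=\hat\theta_t$. For the second, compare $\hat\theta_t$ with a fixed $\theta$ in (4) and take expectations. We have $\mathbb E\log Z_t\le0$, and $\mathbb E[-\log L_t(\theta)]$ is the expected sum of the divergences. For (6), take $\alpha=4$ and use $L_t(\hat\theta_t)\ge L_t(\theta^*)=1$. $\blacksquare$

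By Theorem 2, (6) also holds with the observable quantity $\Gamma_t(\hat\theta_t)$ in place of $R_t$, for any forecaster fixed in advance that satisfies Assumption 1. This form requires no bound on the complexity of the whole model.

**Corollary 2 (Coverage and Size).** Let the model be well specified, let $\Lambda$ be codelength valid, and define
$$\mathcal C_t=\Big\{\theta:\ \ell_t(\theta)\ge\sup_{\theta'}\big[\ell_t(\theta')-\Lambda_t(\theta')\big]-\log(1/\delta)\Big\}.$$
With probability at least $1-2\delta$, for all $t$ we have $\theta^*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies
$$D_t(\theta)\le\tfrac{20}3\Lambda_t(\theta)+\tfrac53\Lambda_t(\theta^*)+5\log(1/\delta).$$

*Proof.* Coverage is the known case $\alpha=1$ of Theorem 1. Taking $\theta'=\theta^*$ shows that every $\theta\in\mathcal C_t$ has $\log L_t(\theta)\ge-\Lambda_t(\theta^*)-\log(1/\delta)$. Insert this into the case $\alpha=4$. $\blacksquare$

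**Remark 3 (Comparison with Bracketing).** Suppose every $p_\theta$ is dominated by one of $N$ functions $u_j(y\mid x)$ with $\int u_j(y\mid x)\,\nu(dy)\le1+\varepsilon$ for all $x$. The uniform Bayes mixture of the normalized $u_j$ has regret at most $\log N+t\varepsilon$. Corollary 2 thus recovers, up to constants, bracketing bounds of the kind used for optimistic maximum likelihood [12].

Any other regret bound can be substituted. For example, the model $p_\theta(y\mid x)=(1+y\langle\theta,x\rangle)/2$, with $y=\pm1$ and $\theta,x$ in the unit ball of a Hilbert space, has minimax regret $\tilde O(\sqrt n)$ [24], [25]. By (6), the same order bounds the error of its MLE under every adaptive design. This holds although the probabilities can vanish and, in infinite dimension, no finite family of such brackets exists for small $\varepsilon$.

**Remark 4 (Randomized Contexts).** Suppose a predictable action $a_s$ is chosen, and $X_s$ is then drawn from a density $\pi(\cdot\mid a_s)$. Treat $a_s$ as the context and $(X_s,Y_s)$ as the outcome, and multiply both the model and the forecaster by $\pi$. This factor cancels in all likelihood ratios, so a valid penalty that does not depend on the contexts stays valid. The corollaries then control the population error
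$$\sum_{s\le t}\mathbb E_{x\sim\pi(\cdot\mid a_s)}H^2\big(p_{\theta^*}(\cdot\mid x),p_\theta(\cdot\mid x)\big)$$
in a well-specified model. This is the type of guarantee used for finite classes in [10].

### B. Kernel Models Without Log-Concavity

Let contexts and parameters lie in a separable Hilbert space, and let $p_\theta(y\mid x)=f(y\mid\langle\theta,x\rangle)$.

**Assumption 2.** For each $y$, the function $u\mapsto f(y\mid u)$ is positive and bounded, and $u\mapsto\log f(y\mid u)+\kappa(y)u^2/2$ is convex. Here $\kappa:\mathcal Y\to[0,\infty)$ is measurable.

The assumption bounds the curvature of the log loss from above only. It holds with $\kappa=2$ for standard Cauchy noise, and with $\kappa=1/v$ for any noise law convolved with a Gaussian of variance $v$. It also holds with the unbounded function $\kappa(y)=(y+k)/4$ for negative binomial regression with size $k$ and logarithmic link.

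The next lemma is the Gaussian process regret bound of Kakade, Seeger and Foster [26], with the curvature allowed to depend on the outcome. Appendix B gives a proof.

**Lemma 3.** Under Assumption 2, for each $\lambda>0$ there is a forecaster satisfying Assumption 1 such that, for all $t,\theta,x^t,w^t$,
$$\sum_{s\le t}\log\frac{p_\theta(w_s\mid x_s)}{r_s(w_s\mid x^s,w^{s-1})}\le\frac\lambda2\|\theta\|^2+\frac12\log\det\Big(I+\frac1\lambda\sum_{s\le t}\kappa(w_s)\,x_s\otimes x_s\Big).$$

**Corollary 3 (Log-Determinant Bound).** Under Assumption 2, fix $\lambda>0$ and put
$$\bar\kappa_s(\theta)=\tfrac14\kappa(Y_s)+\tfrac34\int\kappa(y)\,p_\theta(y\mid X_s)\,\nu(dy),$$
$$\gamma_t(\theta)=\log\det\Big(I+\frac1\lambda\sum_{s\le t}\bar\kappa_s(\theta)\,X_s\otimes X_s\Big),$$
with $\gamma_t(\theta)=\infty$ if some $\bar\kappa_s(\theta)$ is infinite. Suppose the model is well specified and $\hat\theta_t$ maximizes $\ell_t(\theta)-2\lambda\|\theta\|^2$. With probability at least $1-\delta$, for all $t$,
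$$D_t(\hat\theta_t)\le\frac{10}3\Big(\lambda\|\theta^*\|^2+\gamma_t(\hat\theta_t)+\log\frac1\delta\Big).$$

*Proof.* Average Lemma 3 over the hybrid sequence of Definition 5. Concavity of $\log\det$ gives $\Gamma_t(\theta)\le\frac\lambda2\|\theta\|^2+\frac12\gamma_t(\theta)$. Apply (5) at $\hat\theta_t$ and use
$$\log L_t(\hat\theta_t)-2\lambda\|\hat\theta_t\|^2\ge-2\lambda\|\theta^*\|^2.\qquad\blacksquare$$

For constant $\kappa$ we have $\gamma_t=\log\det(I+\kappa K_t/\lambda)$, where $K_t$ is the Gram matrix of the realized contexts. This is the complexity term of the self-normalized bound for least squares [27]. Here it controls the Hellinger error for likelihoods that may be multimodal, with no bound on the contexts.

## VI. Conclusion

An online log-loss regret bound is enough to control both the error of maximum likelihood and the size of likelihood-ratio confidence sets, for every model and every adaptive design. On countable alphabets, the uniform inequality behind these results is equivalent to the regret bound, up to a factor arbitrarily close to one in the penalty.

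The converse concerns that inequality over all processes. For a particular truth and design, the MLE can be more accurate than its regret indicates. In regular parametric models with independent data, for instance, (6) loses a factor of $\log n$. The exact optimal coefficient in Theorem 3 and an efficient version of Algorithm 1 remain open.

## Appendix A: Proof of Lemma 2

Set $V_n=V$. For a history $h=(x^{t-1},y^{t-1})$, define
$$V_{t-1}(h)=\sup_{x}\sum_yV_t(h,x,y)\in[0,\infty].$$

*1. The Case $V_0\le1$*

All the sums are then at most one. Define
$$r_t(y\mid h,x)=\frac{V_t(h,x,y)}{\sum_{y'}V_t(h,x,y')}$$
when the denominator is positive, and arbitrarily otherwise. In both cases $V_t(h,x,y)\le r_t(y\mid h,x)V_{t-1}(h)$. Iterating gives $V\le V_0\prod_tr_t$, which implies (a).

*2. The Case $V_0>1$*

We prove the following claim by backward induction. For each history $h$ of length $t$ and each real $v<V_t(h)$, there are a rule for choosing the later contexts and a finite set of outcome continuations over which $V$ sums to more than $v$.

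For $t=n$, take the empty continuation. Now let $v<V_{t-1}(h)$. Choose $x$ with $\sum_yV_t(h,x,y)>v$. There are a finite set $B\subseteq\mathcal Y$ and real numbers $v_y<V_t(h,x,y)$ with $\sum_{y\in B}v_y>v$. Use $x$ as the next context, apply the induction hypothesis after each $y\in B$, and continue arbitrarily after other outcomes. This proves the claim.

The claim with $t=0$ and $v=1$ is alternative (b). $\blacksquare$

## Appendix B: Proof of Lemma 3

*1. Construction of the Forecaster*

Let $K_t$ be the Gram matrix of $x^t$, and let $(U_1,\dots,U_t)\sim\mathcal N(0,K_t/\lambda)$. Define
$$m_t(w^t)=\mathbb E\prod_{s\le t}f(w_s\mid U_s),\qquad m_0=1.$$
Assumption 2 makes $m_t$ positive and finite. Consistency of the Gaussian marginals gives $\int m_t\,\nu(dw_t)=m_{t-1}$, so $r_t=m_t/m_{t-1}$ is a forecaster. It satisfies $0<r_t(y\mid x^t,w^{t-1})\le\sup_uf(y\mid u)$, and hence Assumption 1.

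*2. Lower Bound on the Mixture*

Let $E$ be the span of $x_1,\dots,x_t$, let $d=\dim E$, and let $\theta_0$ be the orthogonal projection of $\theta$ onto $E$. Then
$$m_t(w^t)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_EJ(\theta_0+h)\,dh,\qquad J(\vartheta)=e^{-\lambda\|\vartheta\|^2/2}\prod_{s\le t}f(w_s\mid\langle\vartheta,x_s\rangle).$$
The integral is unchanged under $h\mapsto-h$. By the arithmetic–geometric mean inequality and the convexity in Assumption 2,
$$\frac{J(\theta_0+h)+J(\theta_0-h)}2\ge J(\theta_0)\exp\Big(-\frac\lambda2\|h\|^2-\frac12\sum_{s\le t}\kappa(w_s)\langle h,x_s\rangle^2\Big).$$
Evaluating the Gaussian integral gives
$$m_t(w^t)\ge J(\theta_0)\,\det\Big(I+\frac1\lambda\sum_{s\le t}\kappa(w_s)\,x_s\otimes x_s\Big)^{-1/2}.$$
Finally, $\|\theta_0\|\le\|\theta\|$ and $\langle\theta_0,x_s\rangle=\langle\theta,x_s\rangle$ for all $s\le t$. Taking logarithms proves the lemma. $\blacksquare$
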